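\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Limits of importance sampling for the scan statistic]{Limits of Importance Sampling for the Discrete Scan Statistic with Large Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Naiman--Priebe importance sampling algorithm for the discrete scan statistic. Consider, in three dimensions, a cubic window of side $m$, a region with sides between $3m/2$ and $3m$, and a tail probability that is bounded away from zero and at most $1/2$. For every distribution of the i.i.d.\ observations, the relative variance is $O(m^{5/2})$ and the mean relative error after $n$ iterations is $O(\min\{n^{-1/7},m^{5/4}n^{-1/2}\})$. For large $m$, both orders are attained in every fixed Poisson model and every fixed binomial model with $p\leq1/2$, so that hit or miss simulation is then more accurate. In these models, no other law for the simulated window sum gives a relative variance of smaller order than $m^2$, unless it allows values below the threshold. The upper bounds follow from a distribution-free estimate of the error made by scanning only a grid of positions. We prove versions of these results in every dimension.
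\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
\noindent
Let $d\geq1$ and let $X_x$, $x\in\prod_{j=1}^d\{1,\dots,T_j\}$, be i.i.d.\ real random variables. Given integers $m_j\geq2$, put $N_j=T_j-m_j+1$. The window at position $i\in\prod_j\{1,\dots,N_j\}$ is the box $\prod_j\{i_j,\dots,i_j+m_j-1\}$. We write $Y_i$ for the sum of the observations in it, and $Y$ for a generic window sum. A scan test rejects the hypothesis of randomness when $S=\max_iY_i$ reaches a threshold $\tau$. To calibrate the test one needs
\[
\alpha=\PP(S\geq\tau).
\]
We use the notation
\begin{gather*}
V=m_1\cdots m_d,\qquad m=\max_jm_j,\qquad J=N_1\cdots N_d,\\
b=\PP(Y\geq\tau),\qquad \ell=\log(e/b),\qquad B=Jb,\qquad C=\#\{i:Y_i\geq\tau\},
\end{gather*}
and we assume throughout that
\begin{equation}\label{standing}
N_j\geq m_j/2\quad(1\leq j\leq d),\qquad 0<\alpha\leq1/2.
\end{equation}
Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $d$ and may change from line to line.

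For $d=3$, \citet{AP} reduce the computation for a large region to eight small regions, with $T_j\in\{2(m_j-1),3(m_j-1)\}$. They simulate the eight probabilities, and the simulation error dominates the error bounds in their tables. To control it they use the algorithm of \citet{NP}, whose principle goes back to \citet{KL} and \citet{FV}. One iteration runs as follows.
\begin{itemize}
\item[] \emph{Step 1.} Draw $T$ from the law of $Y$ given $Y\geq\tau$.
\item[] \emph{Step 2.} Draw a position $i$ uniformly.
\item[] \emph{Step 3.} Draw the field from its law given $Y_i=T$.
\item[] \emph{Step 4.} Return $W=B/C$.
\end{itemize}
(The last step printed in \citet{AP} compares the window sums with $T$. Their derivation uses $\tau$, and we analyze that version.) The simulated field has a law $\QQ$ with $d\QQ/d\PP=C/B$. Hence the mean $\hat\alpha_n$ of $n$ independent outputs is unbiased for $\alpha$. We ask how accurate it is when the window is large.

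The best general bounds known to us are those of \citet{OMC}:
\[
\operatorname{Var}_\QQ(W)/\alpha^2\leq\min\left\{B/\alpha-1,\ (J+J^{-1}-2)/4\right\}.
\]
For the eight regions, a cubic window and a fixed $\alpha$, they give the order $m^3$. \citet[Section 6.1]{ABL} observed that the continuous analogue of $W$ can have infinite variance for smooth Gaussian fields. They proposed to sample from a slightly lower level, and \citet{LL} proved that this remedy is strongly efficient for a large class of H\"older continuous Gaussian fields. These works do not give the order of the variance for scan statistics. Moreover, a large variance need not imply a large error \citep{CD}, so the error has to be studied in its own right.

We determine both orders. Let $d=3$, let the window be cubic, let $T_j\leq3m$, and keep $\alpha$ bounded away from zero. Then for every distribution of the observations
\begin{equation}\label{summary}
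\frac{\operatorname{Var}_\QQ(W)}{\alpha^2}=O\big(m^{5/2}\big),\qquad
\frac{\EE|\hat\alpha_n-\alpha|}{\alpha}=O\Big(\min\big\{n^{-1/7},\,m^{5/4}n^{-1/2}\big\}\Big).
\end{equation}
Our main result is that both orders are attained, for large $m$, in the Poisson model and in the binomial model with $p\leq1/2$, provided that $\EE Y\geq m$. In these models the usual rate $n^{-1/2}$ therefore appears only after about $m^{7/2}$ iterations, whereas hit or miss simulation has relative error $O(n^{-1/2})$ uniformly in $m$. We also show that in these models every replacement for Step~1 that keeps $T\geq\tau$ leaves a relative variance of order at least $m^2$, while the remedy of \citet{ABL} removes the dependence on $m$.

The exponents come from small overshoots. Informally, the maximum lies within $\sqrt\theta$ standard deviations above $\tau$ with probability about $\sqrt\theta$. Only a fraction $\theta^d$ of the windows then reach $\tau$, so the algorithm produces such a field with probability about $\theta^{d+1/2}$. A run of $n$ iterations thus misses a part $n^{-1/(2d+1)}$ of the probability it should estimate.

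Section~\ref{sec2} develops the method and proves a distribution-free discretization bound. The upper bounds are deduced in Section~\ref{sec3}. Section~\ref{sec4} contains the lower bounds and the study of Step~1, and Section~\ref{sec5} discusses the scope of the results.

\section{Methodology}\label{sec2}
\noindent
A small set of exceedances is likely to be missed by a random grid. We therefore control the small values of $C$ through the following result.

\begin{theorem}\label{grid}
Assume Eq.~\eqref{standing}. Let $\Gamma_j$ be a residue class modulo $r_j\geq1$, and let $S_\Gamma$ be the maximum of $Y_i$ over the positions in $\Gamma_1\times\dots\times\Gamma_d$, with $\max\emptyset=-\infty$. For every distribution of the observations,
\[
\PP(S\geq\tau>S_\Gamma)\leq K\alpha\sqrt\ell\,\sum_{j=1}^d\sqrt{\frac{r_j-1}{m_j}}.
\]
\end{theorem}

\noindent
A square root discretization error is classical for Brownian motion \citep{AGP}, and sparse scans have been studied for their detection power \citep{Walther,SAC}. Theorem~\ref{grid} is a finite sample bound on the relative error, and it needs no moment or continuity assumption.

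The idea is to move a window along the $2d$ coordinate directions. This gives $2d$ symmetric random walks. They share observations, but the steps of each walk can be reordered without affecting the others. We can therefore multiply their persistence probabilities, once these have been averaged over the orderings.

\subsection{Blocks and their random walks}\label{blocks}
Let $0<\theta\leq1/2$. Since $N_j\geq\lceil\theta m_j\rceil$, we can cut $\{1,\dots,N_j\}$ into intervals with lengths between $\theta m_j/3$ and $\lceil\theta m_j\rceil$. We call the products of these intervals \emph{$\theta$-blocks}, or simply \emph{blocks} when $\theta=1/2$. Their number is at most $3^dJ/(\theta^dV)$.

For a block $\Lambda$ put $\alpha_\Lambda=\PP(\max_{i\in\Lambda}Y_i\geq\tau)$. Numbering the intervals modulo $7$ splits the blocks into $7^d$ classes, and different blocks of one class involve disjoint observations. In each class we thus have $1-\alpha\leq\prod(1-\alpha_\Lambda)$. Also $\alpha_\Lambda\geq b$ and $|\Lambda|\leq V$. It follows that
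\begin{equation}\label{sumblocks}
\frac BV\leq\sum_\Lambda\alpha_\Lambda\leq7^d\log\frac1{1-\alpha}\leq K\alpha.
\end{equation}

Translate a block to $\Lambda=\prod_j\{1,\dots,M_j\}$, where $m_j/6\leq M_j\leq\lceil m_j/2\rceil$. All its windows contain the \emph{core} $\prod_j\{M_j,\dots,m_j\}$, which has at least $2^{-d}V$ cells. Let $U$ be the sum over the core. Fix $i\in\Lambda$. For a coordinate direction $e=\pm e_j$ define
\[
R^e_t=Y_{i+te}-Y_i,\quad 0\leq t\leq k_e,\qquad\text{where } k_{e_j}=M_j-i_j,\quad k_{-e_j}=i_j-1.
\]
Each step of $R^e$ is the difference of the sums over two slabs of $V/m_j$ cells, which lie in a pair of hyperplanes $\{x_j=a\}$, $\{x_j=a+m_j\}$. Here $i_j\leq a<M_j$ if $e=e_j$, and $1\leq a<i_j$ if $e=-e_j$. So $R^e$ has symmetric i.i.d.\ steps, and it depends only on cells outside the core.

Let $\mathfrak S_e$ be the group that permutes these $k_e$ ordered pairs of hyperplanes. It preserves the law of the field and permutes the steps of $R^e$. It maps the interval $\{i_j,\dots,i_j+m_j-1\}$ onto itself, and it changes neither $Y_i$ nor any step of the other $2d-1$ walks. For a function $f_e\geq0$ of the steps of $R^e$, let $\bar f_e$ be its average over all orderings of these steps. Averaging over one group at a time gives
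\begin{equation}\label{symm}
\EE\Big[H\prod_{e\in\mathcal E}f_e\Big]=\EE\Big[H\prod_{e\in\mathcal E}\bar f_e\Big]
\end{equation}
for every set $\mathcal E$ of directions and every $H\geq0$ that is invariant under all $\mathfrak S_e$, $e\in\mathcal E$.

\subsection{Bounding the symmetrized functions}
To apply H\"older's inequality in Eq.~\eqref{symm} we need higher moments of $\bar f_e$.

\begin{lemma}\label{moments}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d., let $f_k=f_k(\zeta_1,\dots,\zeta_k)$ satisfy $1=f_0\geq f_1\geq\dots\geq0$, and let $\bar f_k$ be the average of $f_k$ over the orderings of its arguments.
\begin{enumerate}
\item[(a)] If $r\geq1$ and $\EE f_k\leq\sqrt{r/k}$ for all $k\geq1$, then
\[
\|\bar f_k\|_q\leq K\sqrt{qr/(k+r)}\qquad(k\geq0,\ q\geq1).
\]
\item[(b)] If $\EE f_1^3\leq A/M$ and $\EE f_k\leq A/\sqrt{kM}$ for $1\leq k\leq M$, then
\[
\|\bar f_k\|_3\leq K_A\,k^{-2/3}M^{-1/3}\qquad(1\leq k\leq M),
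\]
where $K_A$ depends only on $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the device of \citet{Hoeffding} for $U$-statistics. Let $Lk\leq N$, and let $\bar f_k^{(1)},\dots,\bar f_k^{(L)}$ be the values of $\bar f_k$ on $L$ disjoint groups of $k$ variables among $\zeta_1,\dots,\zeta_N$. The average of each of them over the orderings of $\zeta_1,\dots,\zeta_N$ is at least $\bar f_N$. By Jensen's inequality, for increasing convex $\Phi$,
\begin{equation}\label{hoeff}
\EE\,\Phi(\bar f_N)\leq\EE\,\Phi\Big(\frac1L\sum_{l=1}^L\bar f_k^{(l)}\Big).
\end{equation}

(a) Choose $A\geq1$ such that $e^{x/\sqrt2}\leq1+Ax+(e^x-1)/5$ for all $x\geq0$. Put $c_0=1/(5A)$ and $\Psi_k=c_0\sqrt{k/r}\,\bar f_k$, so that $\EE\Psi_k\leq c_0$. We have $\EE e^{\Psi_1}\leq e^{1/5}\leq2$. If $\EE e^{\Psi_k}\leq2$, then Eq.~\eqref{hoeff} gives
\[
\EE e^{\Psi_{2k}}\leq\big(\EE e^{\Psi_k/\sqrt2}\big)^2\leq(7/5)^2\leq2.
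\]
Thus $\EE e^{\Psi_k}\leq2$ whenever $k$ is a power of two.

Now let $q\leq N$ be a positive integer, and let $k$ be the largest power of two not exceeding $N/q$. Eq.~\eqref{hoeff} with $L=q$ gives $\EE\exp(c_0q\sqrt{k/r}\,\bar f_N)\leq2^q$. Since $x^q\leq q^qe^x$, we get
\[
\|\bar f_N\|_q\leq2c_0^{-1}\sqrt{r/k}\leq K\sqrt{qr/N}.
\]
The bound $\bar f_N\leq1$ covers the cases $q>N$ and $r>N$. For noninteger $q$ we round up.

(b) Put $\Psi_k=k\bar f_k$ and $y_k=(M/k)\EE\Psi_k^3$. By Eq.~\eqref{hoeff} and the Cauchy--Schwarz inequality,
\[
\EE\Psi_{2k}^3\leq2\EE\Psi_k^3+6\,\EE\Psi_k\,\EE\Psi_k^2\leq2\EE\Psi_k^3+6(\EE\Psi_k)^{3/2}(\EE\Psi_k^3)^{1/2}.
\]
As $\EE\Psi_k\leq A\sqrt{k/M}$, this gives $y_{2k}\leq y_k+3A^{3/2}(k/M)^{1/4}\sqrt{y_k}$, and hence
\[
\sqrt{y_{2k}}\leq\sqrt{y_k}+\tfrac32A^{3/2}(k/M)^{1/4}.
\]
Starting from $y_1\leq A$ and summing a geometric series, we obtain $y_k\leq K_A$ for the powers of two up to $M$. The other values of $k$ follow from Eq.~\eqref{hoeff} with $L=1$.
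\end{proof}

\noindent
We record two elementary facts. First, let $0<\gamma\leq d$ and let $\Psi\geq0$ satisfy $\|\Psi\|_q\leq aq^\gamma$ for all $q\geq1$. With $x=e\,a(6\ell)^\gamma$ we have $\EE[((\Psi-x)^+)^3]\leq x^3\EE(\Psi/x)^{6\ell}\leq x^3e^{-6\ell}$. So $\Psi^*=(\Psi-x)^+$ satisfies
\begin{equation}\label{trunc}
\Psi\leq Ka\ell^\gamma+\Psi^*,\qquad\|\Psi^*\|_3\leq Kab.
\end{equation}
Second, for every $M\geq1$,
\begin{equation}\label{arcsine}
\sum_{u=1}^M\frac1{\sqrt{u(M+1-u)}}\leq4.
\end{equation}

\subsection{Estimates for symmetric walks}
The next lemma supplies the hypotheses of Lemma~\ref{moments}. Let $\kappa(h)=\sup_x\PP(x\leq U<x+h)$ be the concentration function of the core sum. It vanishes for $h\leq0$.

\begin{lemma}\label{walks}
Let $R$ be a random walk with symmetric i.i.d.\ steps and $R_0=0$, and let $k,r\geq1$ be integers.
\begin{enumerate}
\item[(a)] If $\Gamma$ is a residue class modulo $r$, then
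\[
\PP(R_t<0\text{ for all }t\in\Gamma\cap[1,k])\leq2\sqrt{r/k}.
\]
\item[(b)] For $h>0$, $\ \PP(R_r\leq-h)\,\PP(\max_{t\leq k}R_t<h)\leq\sqrt{r/k}$.
\item[(c)] Suppose that the observations have no atoms and that $R$ has the step law of $R^{\pm e_1}$. Then $f_k=\kappa(-\max_{1\leq t\leq k}R_t)$ satisfies $\EE f_1^3\leq K/m_1$, and $\EE f_k\leq K/\sqrt{km_1}$ for $k\leq m_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the theorem of \citet{SA}, a symmetric walk is negative at all the times $1,\dots,u$ with probability at most $\binom{2u}u4^{-u}\leq(u+1)^{-1/2}$. For step laws with atoms see \citet[Theorem 2.1]{BB}.

For (a), let $a$ be the element of $\Gamma$ in $[1,r]$, and put $r-a$ independent steps in front of $R$. Their sum is nonpositive with probability at least $1/2$. For (b), put $r$ steps in front of $R$ and require their sum to be at most $-h$. In both cases, on the event considered, the extended walk is negative at the times $r,2r,\dots,\lfloor k/r\rfloor r$. This has probability at most $\sqrt{r/k}$.

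For (c), put $N=\lfloor2^{-d-1}m_1\rfloor$. As $f_k\leq1$ and $f_k$ decreases in $k$, we may assume that $N\geq2$ and $k\leq N/2$. Let $1\leq u\leq N$ and $h>0$. The core contains two disjoint sets of $uV/m_1$ cells. Their sums $U_1,U_2$ are i.i.d., and $U_1-U_2$ has the law of $R_u$. Put $\rho_a=\PP(ah\leq U_1<(a+1)h)$. By the Cauchy--Schwarz inequality,
\[
\PP(x\leq U_1+U_2<x+h)\leq\sum_{\epsilon=-1}^1\sum_{a\in\mathbb Z}\rho_a\,\rho_{\lfloor x/h\rfloor-a+\epsilon}\leq3\sum_a\rho_a^2\leq3\PP(|R_u|<h).
\]
Therefore
\begin{equation}\label{kappa}
\kappa(h)\leq6\,\PP(0\leq R_u<h),\qquad1\leq u\leq N.
\end{equation}

Put $G_k(h)=\PP(|R_k|\geq h)$, so that $G_k(|R_k|)$ is uniform on $(0,1)$. We need the following form of the Kolmogorov--Rogozin inequality:
\begin{equation}\label{KR}
\sup_x\PP(x\leq R_u\leq x+h)\leq\sqrt{\frac k{u\,G_k(h)}}.
\end{equation}
To check it, form $\lfloor u/k\rfloor$ groups of $k$ steps and condition on the moduli of their sums. If $\eta$ of these moduli are at least $h$, the conditional probability is at most $\binom\eta{\lfloor\eta/2\rfloor}2^{-\eta}\leq(\eta+1)^{-1/2}$, by \citet{Erdos}. Since $\eta$ is binomial, $\EE(\eta+1)^{-1}\leq k/(uG_k(h))$, and Eq.~\eqref{KR} follows.

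Eqs.~\eqref{kappa} and \eqref{KR} give $\EE f_1^3\leq\int_0^1\min\{1,6^3(Ny)^{-3/2}\}\,dy\leq K/N$. Next, Eq.~\eqref{kappa} shows that $\EE f_k\leq6\PP(E_u)$ for $1\leq u\leq N$, where
\[
E_u=\{R_u\geq0,\ R_{u+1}<0,\dots,R_{u+k}<0\}.
\]
The $k$ events $E_u$ with $N-k<u\leq N$ are disjoint. Each of them implies $-H\leq R_{N+1}<0$, where $H=\max_{N-k<u\leq N}(R_u-R_{N+1})$. Given the last $k$ steps up to time $N+1$, this confines $R_{N+1-k}$ to an interval of length $H^+$. By L\'evy's inequality, $H^+$ is stochastically smaller than $|R_k|$. Hence Eq.~\eqref{KR} yields
\[
k\,\EE f_k\leq6\sqrt{\frac k{N+1-k}}\ \EE\big[G_k(|R_k|)^{-1/2}\big]\leq12\sqrt{\frac{2k}N}.\qedhere
\]
\end{proof}

\subsection{Computing the discretization error}
\begin{proof}[Proof of Theorem~\ref{grid}]
We proceed in three steps.

\emph{First step: reduction to one block and one axis.} Fix a block $\Lambda$, and write $\Gamma_j$ also for the trace of the residue class on $\{1,\dots,M_j\}$. Put $\Gamma'=\Gamma_2\times\dots\times\Gamma_d$ and $Z_s=\max_{i'\in\Gamma'}Y_{(s,i')}$. We shall prove that
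\begin{equation}\label{oneaxis}
\PP\Big(\max_{1\leq s\leq M_1}Z_s\geq\tau>\max_{s\in\Gamma_1}Z_s\Big)\leq K\alpha_\Lambda\sqrt{\ell r_1/m_1}.
\end{equation}
The left side vanishes if $r_1=1$, so we may then replace $r_1$ by $r_1-1$ on the right. If $S\geq\tau>S_\Gamma$, some block contains an exceedance but has none on the grid. Restricting the coordinates to the grid one after another, and summing over the blocks by Eq.~\eqref{sumblocks}, gives the theorem.

The proof of Eq.~\eqref{oneaxis} will not use $\alpha\leq1/2$, and we may assume that the observations have no atoms. Indeed, add independent uniform variables on $[0,\varepsilon]$ to them. As $\varepsilon\downarrow0$, all the indicators $\one\{Y_i\geq\tau\}$ converge to the original ones, and so do both sides of Eq.~\eqref{oneaxis}. We also assume that $\Gamma'$ is not empty, since otherwise there is nothing to prove.

\emph{Second step: the first exceeding layer.} For $i=(s,i')$ with $i'\in\Gamma'$ let
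\[
D_i=\{Z_1<\tau,\dots,Z_{s-1}<\tau,\ Y_i=Z_s\geq\tau\}.
\]
These events are almost surely disjoint. By stationarity $w_s=\sum_{i'}\PP(D_{(s,i')})$ is nonincreasing in $s$, and $\sum_sw_s\leq\alpha_\Lambda$.

Consider the walks started at $i$. Let $f_{e_1}$ be the indicator that $R^{e_1}_t<0$ for all $t\in[1,k_{e_1}]$ with $s+t\in\Gamma_1$. The group $\mathfrak S_{e_1}$ preserves the sum of every window of $\Lambda$ whose first coordinate is at most $s$, so it preserves $D_i$. By Eq.~\eqref{symm}, the left side of Eq.~\eqref{oneaxis} is at most
\[
\sum_i\EE[\one_{D_i}f_{e_1}]=\sum_i\EE[\one_{D_i}\bar f_{e_1}].
\]
Put $a_s=\sqrt{r_1/(M_1+1-s)}$. Lemmas~\ref{walks}(a) and \ref{moments}(a) give $\|\bar f_{e_1}\|_q\leq Ka_s\sqrt q$. By Eq.~\eqref{trunc},
\[
\bar f_{e_1}\leq Ka_s\sqrt\ell+\Psi_i^*,\qquad\|\Psi_i^*\|_3\leq Ka_sb,
\]
where $\Psi_i^*$ is a function of $\bar f_{e_1}$. Since $a_s$ increases in $s$, Chebyshev's sum inequality bounds the contribution of the first term by
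\[
K\sqrt\ell\,\sum_sw_sa_s\leq K\sqrt\ell\,\frac{\alpha_\Lambda}{M_1}\sum_sa_s\leq K\alpha_\Lambda\sqrt{\ell r_1/m_1}.
\]

\emph{Third step: the remainder.} For $e=\pm e_j$ with $j\geq2$, let $f_e$ be the indicator that $R^e$ is negative at all multiples of $r_j$ in $[1,k_e]$. On $D_i$ these indicators equal $1$ almost surely. If $s\geq2$, we also have on $D_i$
\[
\tau\leq Y_i<\tau-\max_{1\leq t<s}R_t^{-e_1}.
\]
Given the cells outside the core, this last event has probability at most $f_{-e_1}=\kappa(-\max_{1\leq t<s}R^{-e_1}_t)$. For $s=1$ put $f_{-e_1}=1$. Eq.~\eqref{symm} and H\"older's inequality give
\[
\EE[\one_{D_i}\Psi_i^*]\leq\EE\Big[\Psi_i^*\prod_{e\neq e_1}\bar f_e\Big]\leq\|\Psi_i^*\|_3\,\|\bar f_{-e_1}\|_3\prod_{j=2}^d\|\bar f_{e_j}\|_{6d}\|\bar f_{-e_j}\|_{6d}.
\]
If $i_j$ is the $u$th point of $\Gamma_j$, the $j$th factor of the last product is at most $K/\sqrt{u(|\Gamma_j|+1-u)}$, by Lemmas~\ref{walks}(a) and \ref{moments}(a). By Eq.~\eqref{arcsine}, the sum of this product over $i'\in\Gamma'$ is at most $K$. We bound $\|\bar f_{-e_1}\|_3$ by Lemmas~\ref{walks}(c) and \ref{moments}(b), and obtain
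\[
\sum_i\EE[\one_{D_i}\Psi_i^*]\leq Kb\Big(a_1+m_1^{-1/3}\sum_{s=2}^{M_1}(s-1)^{-2/3}a_s\Big)\leq Kb\sqrt{r_1/m_1}.
\]
As $b\leq\alpha_\Lambda$ and $\ell\geq1$, this proves Eq.~\eqref{oneaxis}.
\end{proof}

\begin{remark}\label{level}
The same tools relate $\ell$ to $\alpha$. Assume again that there are no atoms, let $f_e$ be the indicator that $R^e_t<0$ for $1\leq t\leq k_e$, and put
\[
\Pi_i=\prod_e\bar f_e,\qquad\omega_i=\prod_{j=1}^d\big(i_j(M_j+1-i_j)\big)^{-1/2}.
\]
Then $\|\Pi_i\|_q\leq K\omega_iq^d$ and $\sum_{i\in\Lambda}\omega_i\leq4^d$. Splitting according to the position of the maximum, and using Eqs.~\eqref{symm} and \eqref{trunc}, we get $\alpha_\Lambda\leq\sum_i\EE[\one\{Y_i\geq\tau\}\Pi_i]\leq K\ell^db$. This extends to all distributions as in the first step above. If $T_j\leq3m_j$ for all $j$, there are at most $K$ blocks. Then $b\leq\alpha\leq K\ell^db\leq K\sqrt b$, and so
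\[
\log(e/\alpha)\leq\ell\leq K\log(e/\alpha).
\]
\end{remark}

\section{Upper bounds for the simulation error}\label{sec3}
\noindent
In this section the distribution of the observations is arbitrary.

\begin{theorem}\label{upper}
Under Eq.~\eqref{standing} we have
\begin{equation}\label{upvar}
\EE_\QQ W^2\leq K\alpha^2\sqrt\ell\,\frac V{\sqrt m}
\end{equation}
and, for every $n\geq1$,
\begin{equation}\label{uprate}
\EE|\hat\alpha_n-\alpha|\leq2\,\|(\alpha-\hat\alpha_n)^+\|_2\leq K\alpha\sqrt\ell\;n^{-1/(2d+1)}.
\end{equation}
\end{theorem}

\begin{proof}
For $\theta>0$ put $v(\theta)=\prod_j\lceil\theta m_j\rceil$. Apply Theorem~\ref{grid} with $r_j=\lceil\theta m_j\rceil$ and independent uniform residues. Given the field, the grid contains an exceedance with probability at most $C/v(\theta)$. Therefore
\begin{equation}\label{smallball}
\PP\big(1\leq C\leq v(\theta)/2\big)\leq K\alpha\sqrt{\ell\theta}.
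\end{equation}
Since $v(2k/m)\geq2k$, we find
\[
\EE_\QQ W^2=B\,\EE[C^{-1};C\geq1]=B\sum_{k\geq1}\frac{\PP(1\leq C\leq k)}{k(k+1)}\leq KB\alpha\sqrt{\ell/m}.
\]
Eq.~\eqref{upvar} now follows from Eq.~\eqref{sumblocks}.

Next write $W=W'+W''$ with $W''=W\one\{C\leq\theta^dV/2\}$. As $v(\theta)\geq\theta^dV$, Eq.~\eqref{smallball} gives $\EE_\QQ W''\leq K\alpha\sqrt{\ell\theta}$ and
\[
\EE_\QQ(W')^2\leq B\sum_{u\geq0}\frac{2\,\PP\big(1\leq C\leq(2^{u+1}\theta)^dV/2\big)}{(2^u\theta)^dV}\leq K\alpha^2\sqrt\ell\,\theta^{1/2-d}.
\]
Because $W''\geq0$,
\[
\|(\alpha-\hat\alpha_n)^+\|_2\leq\EE_\QQ W''+\big(\EE_\QQ(W')^2/n\big)^{1/2}.
\]
Taking $\theta=n^{-2/(2d+1)}$ proves the second inequality in Eq.~\eqref{uprate}. The first holds because unbiasedness gives $\EE|\hat\alpha_n-\alpha|=2\EE(\alpha-\hat\alpha_n)^+$.
\end{proof}

\noindent
Theorem~\ref{upper} and Remark~\ref{level} together give Eq.~\eqref{summary}.

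\section{Lower bounds for Binomial and Poisson models}\label{sec4}
\noindent
Put $\mu=\EE Y$. In addition to Eq.~\eqref{standing}, we now make the following assumption.
\begin{itemize}
\item[(H)] The observations are Poisson, or binomial with any number of trials and $p\leq1/2$. The threshold $\tau$ is an integer, and $\ell\leq m\leq\mu$.
\end{itemize}
In the Poisson case we set $p=0$ in the formulas. The condition $m\leq\mu$ says that each slab of the window contains at least one event on average. No constant below depends on the parameters of the model.

\begin{theorem}\label{lower}
Assume Eq.~\eqref{standing} and {\rm(H)}.
\begin{enumerate}
\item[(a)] We have $\ \EE_\QQ W^2\geq c\,\alpha^2\ell^{-d-1/2}\,V/\sqrt m$.
\item[(b)] Let $m_1=\dots=m_d=m$ and $\ell\leq\ell_0$, and put
\[
\delta_n=\min\big\{n^{-1/(2d+1)},\ m^{(2d-1)/4}n^{-1/2}\big\}.
\]
There are $c,K,m_0>0$, depending only on $d$ and $\ell_0$, such that for all $m\geq m_0$ and $n\geq1$,
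\[
c\,\alpha\delta_n\leq\EE|\hat\alpha_n-\alpha|\leq K\alpha\delta_n.
\]
Moreover, $\hat\alpha_n\leq(1-c\delta_n)\alpha$ with probability at least $c$.
\end{enumerate}
\end{theorem}

\noindent
If $d\geq2$, the model is fixed, the window is cubic, $T_j\leq3m$ and $\alpha$ is bounded away from zero, then $\ell$ is bounded by Remark~\ref{level}, and (H) holds for all large $m$. Hence both orders in Eq.~\eqref{summary} are attained.

\subsection{The probability of a small overshoot}
Write $\pi(t)=\PP(Y=t)$. We use Bernstein's inequality in the form
\begin{equation}\label{bern}
\|\xi-\EE\xi\|_q\leq K\big(\sqrt{q\,\EE\xi}+q\big),\qquad q\geq2,
\end{equation}
valid for every binomial or Poisson variable $\xi$.

\begin{lemma}\label{hazard}
Under Eq.~\eqref{standing} and {\rm(H)} we have $3\mu/4\leq\tau\leq3\mu$, and for integers $t$,
\begin{align}
\pi(t)&\leq K\sqrt{\ell/\mu}\,\max\{b,\PP(Y\geq t)\}&&(t\geq\mu/2),\label{hazup}\\
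\PP(S=t)&\geq\PP(S\geq t)/(4\sqrt t)&&(t\geq\tau).\label{hazlow}
\end{align}
Eq.~\eqref{hazlow} also holds with $Y$ in place of $S$.
\end{lemma}

\begin{proof}
Since $b\leq1/2$ and $\operatorname{Var}Y\leq\mu$, Cantelli's inequality gives $\tau\geq\mu-\sqrt\mu+1\geq3\mu/4$. From $b\leq e^{-\tau}\EE e^Y\leq e^{2\mu-\tau}$ we get $\tau\leq2\mu+\ell\leq3\mu$.

A telescoping sum gives de Moivre's identity $(1-p)t\,\pi(t)=\EE[Y-\mu;Y\geq t]$. Let $x=\max\{b,\PP(Y\geq t)\}$. By H\"older's inequality and Eq.~\eqref{bern} with $q=2\ell$, the right side is at most $K\sqrt{\ell\mu}\,x^{1-1/q}\leq K\sqrt{\ell\mu}\,x$. This proves Eq.~\eqref{hazup}.

Eq.~\eqref{hazlow} comes from an isoperimetric inequality of the type due to \citet{Margulis} and \citet{Talagrand}; see also \citet{BG}. We recall the standard induction, because we need uniformity in $p$. Let $A\subset\{0,1\}^N$ be increasing. For $x\in A$ let $\partial_A(x)$ be the number of coordinates whose change takes $x$ out of $A$, and let $\partial_A=0$ outside $A$. We claim that under the product Bernoulli$(p)$ law
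\[
\EE\sqrt{\partial_A}\geq\phi(\PP(A)),\qquad\phi(a)=a(1-a)/2.
\]
This is trivial for $N=0$. Let $A_0\subset A_1$ be the sections of $A$ along the last coordinate, with probabilities $a_0$ and $a_1=a_0+\delta$. By the induction hypothesis and the convexity of the Euclidean norm,
\begin{align*}
\EE\sqrt{\partial_A}&=(1-p)\EE\sqrt{\partial_{A_0}}+p\,\EE\sqrt{\partial_{A_1}+\one_{A_1\setminus A_0}}\\
&\geq(1-p)\phi(a_0)+p\sqrt{\phi(a_1)^2+\delta^2}\\
&\geq(1-p)\phi(a_0)+p\,\phi(a_1)+p\delta^2/2\ \geq\ \phi\big((1-p)a_0+pa_1\big),
\end{align*}
which proves the claim.

In the binomial model, apply it to $A=\{S\geq t\}$, viewed as an event on the underlying trials. A single change can destroy $A$ only if $S=t$, and it must then remove one of the $t$ successes of any given maximal window. Hence $\partial_A\leq t\,\one\{S=t\}$, and Eq.~\eqref{hazlow} follows from $\PP(A)\leq1/2$. The argument for $Y$ is the same. The Poisson case follows by passing to the limit in $\sqrt t\,\PP(S=t)\geq\phi(\PP(S\geq t))$.
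\end{proof}

\noindent
For $1/m\leq\theta\leq1$ define
\[
h=\big\lceil\sqrt{\theta\mu}/2\big\rceil,\qquad A_\theta=\{\tau\leq S<\tau+h\}.
\]
As $\theta\mu\geq1$, we have $h\leq\sqrt{\theta\mu}$ and $\tau+h\leq4\mu$. The next lemma shows that for small $\theta$ the event $A_\theta$ is seldom simulated, compared with its contribution to $\alpha$.

\begin{lemma}\label{overshoot}
Assume Eq.~\eqref{standing} and {\rm(H)}. For $1/m\leq\theta\leq1$ and integers $\tau\leq t<\tau+h$,
\begin{align}
\PP(A_\theta)&\geq c\,\alpha\sqrt\theta,\label{PA}\\
\frac1J\sum_i\PP(Y_i=t,\,A_\theta)&\leq K\,\frac{v(\theta)}V\Big(\ell^d\pi(t)+\frac b{\sqrt\mu}\Big),\label{pointwise}\\
\QQ(A_\theta)&\leq K\ell^{d+1/2}\sqrt\theta\;\frac{v(\theta)}V.\label{QA}
\end{align}
\end{lemma}

\begin{proof}
Applying Eq.~\eqref{hazlow} $h$ times gives
\[
\PP(S\geq\tau+h)\leq\alpha\big(1-1/(8\sqrt\mu)\big)^h\leq\alpha e^{-\sqrt\theta/16},
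\]
which proves Eq.~\eqref{PA}.

Fix a block and a position $i$ in it. Let $R$ be a walk with the step law of $R^{\pm e_j}$, and let $r_j=\lceil\theta m_j\rceil$. The symmetric integer variable $R_{r_j}$ has variance $\sigma^2=2(1-p)r_j\mu/m_j\geq\theta\mu\geq1$ and fourth moment at most $3\sigma^4+\sigma^2\leq4\sigma^4$. The Paley--Zygmund inequality gives
\[
\PP(R_{r_j}\leq-h)\geq\PP(R_{r_j}\leq-\sigma/2)\geq9/128.
\]
Put $f_e=\one\{\max_{u\leq k_e}R^e_u<h\}$ and $\Pi_i=\prod_e\bar f_e$. By Lemmas~\ref{walks}(b) and \ref{moments}(a), $\|\bar f_e\|_q\leq K\sqrt{qr_j/(k_e+1)}$ for $e=\pm e_j$. So H\"older's inequality gives $\|\Pi_i\|_q\leq Kv(\theta)\omega_iq^d$, with $\omega_i$ as in Remark~\ref{level}.

On $\{Y_i=t\}\cap A_\theta$ all the $f_e$ equal $1$. Eqs.~\eqref{symm} and \eqref{trunc} therefore yield
\[
\PP(Y_i=t,A_\theta)\leq\EE[\one\{Y_i=t\}\Pi_i]\leq Kv(\theta)\omega_i\ell^d\pi(t)+\EE[\one\{Y_i=t\}\Pi_i^*].
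\]
The variable $\Pi_i^*$ depends only on cells outside the core. The core sum $U$ is binomial or Poisson with variance at least $2^{-d-1}\mu$, so its atoms are at most $K/\sqrt\mu$. The last expectation is thus at most $Kv(\theta)\omega_ib/\sqrt\mu$. Summing over $i$ and over the at most $6^dJ/V$ blocks proves Eq.~\eqref{pointwise}.

Finally,
\[
\QQ(A_\theta)=\frac{\EE[C;A_\theta]}B=\frac1b\sum_{t=\tau}^{\tau+h-1}\frac1J\sum_i\PP(Y_i=t,A_\theta),
\]
and Eq.~\eqref{QA} follows from Eqs.~\eqref{pointwise} and \eqref{hazup}.
\end{proof}

\subsection{Computing the simulation error}
\begin{proof}[Proof of Theorem~\ref{lower}]
(a) Since $\EE_\QQ[W;A_\theta]=\PP(A_\theta)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\EE_\QQ W^2\geq\PP(A_\theta)^2/\QQ(A_\theta).
\end{equation}
Take $\theta=1/m$, so that $v(\theta)=1$, and use Eqs.~\eqref{PA} and \eqref{QA}.

(b) The constants may now depend on $\ell_0$. Put $\Delta=(\alpha-\hat\alpha_n)^+$, so that $\EE|\hat\alpha_n-\alpha|=2\EE\Delta$. Theorem~\ref{upper} gives $\|\Delta\|_2\leq K\alpha\delta_n$. It suffices to show that $\EE\Delta\geq c\alpha\delta_n$, since the last assertion then follows from the Paley--Zygmund inequality. Let $\theta=\varepsilon n^{-2/(2d+1)}$, where $\varepsilon\in(0,1)$ is a small constant.

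Suppose first that $\theta\geq1/m$. Then $v(\theta)\leq(2\theta)^dV$, and $a=\QQ(A_\theta)$ is at most $K\theta^{d+1/2}$. In view of Eq.~\eqref{PA}, we can fix $\varepsilon$ so that $a\leq1/(2n)$ and $a\alpha\leq\PP(A_\theta)/2$. Let $D$ be the event that none of the $n$ simulated fields belongs to $A_\theta$. Then
\begin{align*}
\EE\Delta\geq\EE[\alpha-\hat\alpha_n;D]&=\alpha(1-a)^n-\big(\alpha-\PP(A_\theta)\big)(1-a)^{n-1}\\
&=(1-a)^{n-1}\big(\PP(A_\theta)-a\alpha\big)\geq\tfrac14\PP(A_\theta)\geq c\,\alpha n^{-1/(2d+1)}.
\end{align*}

Suppose now that $\theta<1/m$, that is, $n>(\varepsilon m)^{d+1/2}$. For $m\geq m_0$, part (a) gives $\sigma^2=\operatorname{Var}_\QQ W\geq c\alpha^2m^{d-1/2}$. Also $|W-\alpha|\leq B\leq K\alpha m^d$, so that $B^2\leq Kn\sigma^2$. The variable $n(\hat\alpha_n-\alpha)$ thus has variance $n\sigma^2$ and fourth moment at most $3n^2\sigma^4+nB^2\sigma^2\leq Kn^2\sigma^4$. By H\"older's inequality,
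\[
\EE|\hat\alpha_n-\alpha|\geq c\,\sigma n^{-1/2}\geq c\,\alpha m^{(2d-1)/4}n^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Changing the first step of the algorithm}
Since small overshoots are undersampled, one may try to favor them in Step~1. Let $T$ be drawn from any law $g$ on the support of $Y$ that charges every point $t\geq\tau$ of this support, and keep Steps~2 and~3. The law $\QQ_g$ of the field and the corresponding unbiased output are given by
\[
\frac{d\QQ_g}{d\PP}=\frac1J\sum_i\frac{g(Y_i)}{\pi(Y_i)},\qquad W_g=\one\{S\geq\tau\}\Big/\frac{d\QQ_g}{d\PP}.
\]
The choice of $g$ in part (b) below is the one that \citet{ABL} and \citet{LL} made for Gaussian fields.

\begin{theorem}\label{firststep}
Assume Eq.~\eqref{standing} and {\rm(H)}.
\begin{enumerate}
\item[(a)] If $g$ is concentrated on $[\tau,\infty)$, then $\ \EE_{\QQ_g}W_g^2\geq c\,\alpha^2\ell^{-d}\,V/m$.
\item[(b)] There is $c_1=c_1(d)>0$ with the following property. If $h_1=\lfloor c_1\sqrt{\mu/\ell}\rfloor$ and $g$ is the law of $Y$ given $Y\geq\tau-h_1$, then $\ \EE_{\QQ_g}W_g^2\leq K\alpha^2\ell^{3d}$.
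\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\theta=1/m$. By Eq.~\eqref{hazup}, $\PP(\tau\leq Y<\tau+h)\leq Kb\sqrt{\ell/m}$. If this bound exceeds $b/2$, then $\ell^{-d}V/m\leq K$, and the claim follows from $\EE_{\QQ_g}W_g^2\geq\alpha^2$. Otherwise $\PP(Y\geq t)\geq b/2$ for $\tau\leq t<\tau+h$, and Lemma~\ref{hazard} gives $\pi(t)\geq b/(16\sqrt\mu)$ for these $t$. By Eq.~\eqref{pointwise},
\[
\QQ_g(A_\theta)=\sum_{t=\tau}^{\tau+h-1}\frac{g(t)}{\pi(t)}\,\frac1J\sum_i\PP(Y_i=t,A_\theta)\leq\frac{K\ell^d}V.
\]
We conclude by Eq.~\eqref{PA} and the analogue of Eq.~\eqref{CS} for $\QQ_g$.

(b) Put $b'=\PP(Y\geq\tau-h_1)$ and $C'=\#\{i:Y_i\geq\tau-h_1\}$. If $c_1\leq1/4$, then $\tau-h_1\geq\mu/2$, and Eq.~\eqref{hazup} gives $b'-b\leq Kc_1b'$. Fix $c_1$ small enough that $b'\leq2b$. By Eq.~\eqref{sumblocks},
\begin{equation}\label{repair}
\EE_{\QQ_g}W_g^2=Jb'\,\EE[1/C';S\geq\tau]\leq KV\alpha\,\EE[1/C';S\geq\tau].
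\end{equation}

Let $\Omega$ be the largest difference between two window sums in a $\theta$-block $\prod_j\{1,\dots,M_j\}$. If $\theta\leq1/m$, the block is a single position and $\Omega=0$. Otherwise $\theta\mu\geq1$. In this case we split side $j$ of each window into $[i_j,M_j-1]$, $[M_j,m_j]$ and $[m_j+1,i_j+m_j-1]$. This writes $Y_i-\mu$ as a term that does not depend on $i$, plus $3^d-1$ centered sums. As $i$ varies, each of these is a multiparameter partial sum process on a box of at most $\theta V$ cells. For $q\geq2$, the $L^q$ norm of the maximal modulus of such a process is at most $2^d$ times that of the full sum \citep{Cairoli}. By Eq.~\eqref{bern}, $\|\Omega\|_q\leq Kq\sqrt{\theta\mu}$. Since $h_1+1\geq c_1\sqrt{\mu/\ell}$, in both cases
\[
\PP(\Omega>h_1)\leq K\exp\big(-c_2/\sqrt{\ell\theta}\big),\qquad c_2=c_2(d)>0.
\]

If a $\theta$-block contains an exceedance of $\tau$ and has $\Omega\leq h_1$, then $C'\geq(\theta/3)^dV$. By Eq.~\eqref{sumblocks} there are at most $K\alpha e^\ell\theta^{-d}$ $\theta$-blocks. Hence
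\[
\PP\big(S\geq\tau,\ C'<(\theta/3)^dV\big)\leq K\alpha\,\theta^{-d}\exp\big(\ell-c_2/\sqrt{\ell\theta}\big).
\]
Apply this with $\theta_k=\varepsilon4^{-k}\ell^{-3}$, $k\geq0$, where $\varepsilon=\min\{1/2,c_2^2/4\}$. Splitting the range of $C'$ at the points $(\theta_k/3)^dV$, we obtain
\[
\EE[1/C';S\geq\tau]\leq\frac{K\alpha}V\Big(\ell^{3d}+\sum_{k\geq0}16^{kd}\ell^{6d}e^{\ell-2^{k+1}\ell}\Big)\leq\frac{K\alpha\ell^{3d}}V.
\]
Together with Eq.~\eqref{repair}, this completes the proof.
\end{proof}

\section{Conclusions}\label{sec5}
\noindent
For large cubic windows and bounded $\ell$, we have found the order of the variance and of the mean error of the Naiman--Priebe algorithm under Eq.~\eqref{standing} and (H). Up to constants, no distribution of the observations is worse than these binomial and Poisson models.

The results also locate the range in which the algorithm is useful. Consider a cubic window and any of the eight regions of \citet{AP}, with $\alpha\leq1/2$ and (H). By Theorems~\ref{upper} and \ref{lower} and Remark~\ref{level}, the second moment of $W$ is $\alpha m^{5/2}$ times that of the hit or miss estimator, up to constants and powers of $\log(e/\alpha)$. So, up to logarithmic factors, importance sampling reduces the variance only when $\alpha$ is below $m^{-5/2}$. Theorem~\ref{firststep} shows that reweighting the values $T\geq\tau$ gains at most a factor $\sqrt m$, again up to such powers, while a small lowering of the level in Step~1 removes the dependence on the window.

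Three points remain open. The powers of $\ell$ in our upper and lower bounds do not match. We have not shown that the order $V/m$ in Theorem~\ref{firststep}(a) is attained. Finally, the lower bounds do not cover sparse fields with $\mu<m$. The numerical examples of \citet{AP} are of this kind, so our results do not contradict the accuracy reported there.

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2012)]{ABL}
R.~J. Adler, J.~H. Blanchet and J.~Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. \emph{Ann. Appl. Probab.} 22:1167--1214, 2012.

\bibitem[Am\u{a}rioarei and Preda(2013)]{AP}
A.~Am\u{a}rioarei and C.~Preda. Approximation for the distribution of three-dimensional discrete scan statistic. arXiv:1303.3775, 2013.

\bibitem[Asmussen et~al.(1995)]{AGP}
S.~Asmussen, P.~Glynn and J.~Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5:875--896, 1995.

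\bibitem[Berger and B\'ethencourt(2023)]{BB}
Q.~Berger and L.~B\'ethencourt. An application of Sparre Andersen's fluctuation theorem for exchangeable and sign-invariant random variables. arXiv:2304.09031, 2023.

\bibitem[Bobkov and G\"otze(1999)]{BG}
S.~G. Bobkov and F.~G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probab. Theory Related Fields} 114:245--277, 1999.

\bibitem[Cairoli(1970)]{Cairoli}
R.~Cairoli. Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es IV}, Lecture Notes in Math. 124, 1--27. Springer, 1970.

\bibitem[Chatterjee and Diaconis(2018)]{CD}
S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28:1099--1135, 2018.

\bibitem[Erd\H{o}s(1945)]{Erdos}
P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51:898--902, 1945.

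\bibitem[Frigessi and Vercellis(1985)]{FV}
A.~Frigessi and C.~Vercellis. An analysis of Monte Carlo algorithms for counting problems. \emph{Calcolo} 22:413--428, 1985.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[Karp and Luby(1983)]{KL}
R.~M. Karp and M.~Luby. Monte-Carlo algorithms for enumeration and reliability problems. \emph{Proc. 24th IEEE Symposium on Foundations of Computer Science}, 56--64, 1983.

\bibitem[Li and Liu(2015)]{LL}
X.~Li and J.~Liu. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. \emph{Adv. in Appl. Probab.} 47:787--816, 2015.

\bibitem[Margulis(1974)]{Margulis}
G.~A. Margulis. Probabilistic characteristics of graphs with large connectivity. \emph{Problemy Peredachi Informatsii} 10(2):101--108, 1974.

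\bibitem[Naiman and Priebe(2001)]{NP}
D.~Q. Naiman and C.~E. Priebe. Computing scan statistic $p$ values using importance sampling, with applications to genetics and medical image analysis. \emph{J. Comput. Graph. Statist.} 10:296--328, 2001.

\bibitem[Owen et~al.(2019)]{OMC}
A.~B. Owen, Y.~Maximov and M.~Chertkov. Importance sampling the union of rare events with an application to power systems analysis. \emph{Electron. J. Stat.} 13:231--254, 2019.

\bibitem[Sharpnack and Arias-Castro(2016)]{SAC}
J.~Sharpnack and E.~Arias-Castro. Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Stat.} 10:2641--2684, 2016.

\bibitem[Sparre Andersen(1954)]{SA}
E.~Sparre Andersen. On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2:195--223, 1954.

\bibitem[Talagrand(1993)]{Talagrand}
M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3:295--314, 1993.

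\bibitem[Walther(2010)]{Walther}
G.~Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38:1010--1033, 2010.

\end{thebibliography}

\end{document}
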